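\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[subsection]
\renewcommand{\theenumi}{\roman{enumi}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Seff}{S_{\rm eff}}
\newcommand{\tb}{\bar\tau}
\newcommand{\vt}{\vartheta}
\newcommand{\Rf}{\mathsf R}
\newcommand{\Tj}{\mathsf T}
\newcommand{\Lg}{\mathcal L}
\newcommand{\av}[1]{\langle#1\rangle}

\title{Cost of the Generalised Hybrid Monte Carlo Algorithm\\ with Dynamical Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that the free field value $z=1$ of the dynamical critical exponent of Hybrid Monte Carlo (HMC) is destroyed by arbitrarily weak coupling to dynamical fermions. In four dimensional noncompact QED with massive Wilson fermions and small charge $e$, an independent configuration takes at least of order $e^2L^2$ trajectories, whatever the trajectory lengths, momentum mixing angle, integrator or Fourier acceleration. This holds in Landau gauge for any even number of flavours, and without gauge fixing for a sufficiently large fixed number. At unit acceptance rate we prove matching upper bounds. Optimally tuned HMC has $z=2$ and the free field tuning gives $z=3$, although the same theory simulated with the exact determinant has $z=1$. For $SU(N_c)$ gauge theory with logarithmically many heavy flavours we prove that HMC is no faster than the Langevin equation, observable by observable. The cause in each case is the pseudofermion field, which is frozen during a trajectory and records the long wavelength modes of the configuration from which it was drawn.
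\end{abstract}

\section{Introduction}

Simulations with dynamical fermions rely on the Hybrid Monte Carlo (HMC) algorithm~\cite{duane}, so the growth of its cost with the correlation length $\xi$ limits how closely the continuum can be approached. The reference point is free field theory, for which Kennedy and Pendleton~\cite{kp} calculated the cost of HMC and of its generalisation (GHMC) with partial momentum refreshment~\cite{horowitz}. They found that trajectories of length $\xi$ give the dynamical critical exponent $z=1$, and that partial refreshment gains only a constant factor. They expected much of this to survive weak interactions. For convex actions with an exactly evaluated force, $z=1$ is now a theorem~\cite{luwang,eberle,mitra}, recently extended to Metropolis-adjusted integrators~\cite{bourabee}.

L\"uscher and Schaefer~\cite{ls} found instead that the Molecular Dynamics (MD) equations of $\phi^4$ theory are not renormalisable at one loop. They suggested that in interacting theories HMC may fall into the universality class of the Langevin equation, for which $z=2$, and gave numerical evidence for this. The rigorous lower bounds known to us concern restricted trajectory lengths, specially constructed potentials, or tunnelling between modes~\cite{lower}. We know of none that excludes $z=1$ for all trajectory lengths at a critical point of a lattice field theory.

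In this paper we prove such bounds for theories with fermions. Kennedy~\cite{kennedy} remarked that a pseudofermion field represents the determinant only at the start of a trajectory, and considered it unclear whether this does any harm. We show that it does. The pseudofermion field is a noisy record of the bosonic configuration. The noise is of short range, so long wavelength modes are recorded with an error far smaller than their equilibrium fluctuations, and an update which keeps the record cannot move them far.

Our main result, Theorem~\ref{thm:qed}, concerns weakly coupled QED on an $L^4$ lattice, where $\xi\approx L/2\pi$. With exact MD and exponentially distributed trajectory lengths of mean $\tb$, the number of HMC trajectories per independent configuration is
\begin{equation}\label{eq:headline}
 N\asymp 1+\frac{\xi^2}{\tb^2}+e^2\xi^2 ,
\end{equation}
where $\asymp$ denotes equality up to constant factors. The first two terms are the free field answer. The third cannot be tuned away, and it remains a lower bound for every integrator, with the Metropolis test included and no assumption on how the tests are correlated. Theorem~\ref{thm:na} establishes the scenario of L\"uscher and Schaefer for a class of non-abelian theories. In both theorems the fermion mass is fixed in lattice units, and without gauge fixing both need many flavours. Pure gauge theory, and two flavour QCD without gauge fixing, remain open.

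Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:auto} derives two general estimates for autocorrelations, with examples valid at any coupling. Section~\ref{sec:qed} treats QED and Section~\ref{sec:na} non-abelian theories. Costs are compared in Section~\ref{sec:cost}, and Section~\ref{sec:conc} contains our conclusions. Two technical results are proved in Appendices.

\section{Generalised Hybrid Monte Carlo with Pseudofermions}\label{sec:alg}

We work on the periodic lattice $\Z_L^4$ with $L\ge3$ and $V=L^4$. For lattice fields $v\cdot w$ and $|v|$ are the Euclidean product and norm, and $|v|_1$, $|v|_\infty$ have their usual meanings. For matrices $|B|$ is the Hilbert--Schmidt norm. Equilibrium expectations are written $\av{\cdot}$, with $(f,g)=\av{fg}$ and $\|f\|^2=(f,f)$. The expectation conditional on the bosonic field $\phi$ is $\av{\cdot}_\phi$. Positive constants $c$ and $C$ may change from line to line.

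\subsection{Wilson Fermions}

Given unitary link variables $U_\ell$, let $(T_\mu\psi)_x=U_{(x,x+\hat\mu)}\psi_{x+\hat\mu}$ and $P_\mu^\pm=\frac12(1\pm\gamma_\mu)$. The Wilson operator is
\[
 D=4+m-W,\qquad W=\sum_\mu\bigl(P^-_\mu T_\mu+P^+_\mu T_\mu^\dagger\bigr),
\]
and we put $K=DD^\dagger$. Each of the four terms of $W$ is unitary, so for $m>0$ the spectrum of $K$ lies in $[m^2,(8+m)^2]$. We have $W+W^\dagger=\sum_\mu(T_\mu+T_\mu^\dagger)$, and $WW^\dagger$ does not connect nearest neighbours. Hence
\begin{equation}\label{eq:block}
 K_{xy}=-(4+m)\,U_\ell\otimes1_{\rm spin}\qquad\text{for }\ell=(x,y)=(x,x+\hat\mu).
\end{equation}
The theory with $2n$ flavours and bosonic action $S_B$ has the weight $\exp(-\Seff)$, where $\Seff=S_B-n\tr\ln K$.

\subsection{Pseudofermions}

The determinant is represented by complex pseudofermion fields~\cite{wp}, with action
\[
 S(\phi,\chi)=S_B(\phi)+\sum_{a=1}^k\chi_a^\dagger K_a^{-1}\chi_a .
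\]
Given $\phi$ the $\chi_a$ are independent Gaussians with covariance $K_a$. For Hermitian $B$ the quantity $\chi_a^\dagger B\chi_a$ thus has conditional mean $\tr BK_a$ and conditional variance $\tr BK_aBK_a$.

Unless stated otherwise we use the \emph{standard} choice $k=n$, $K_a=K$. Then $\chi_a=D\eta_a$, where $\eta$ is white noise independent of $\phi$. More generally a \emph{splitting} is a choice $K_a=r_a(K)$ with $\prod_ar_a(x)=x^n$, where on $[m^2,(8+m)^2]$ the $r_a$ are smooth and positive and satisfy
\begin{equation}\label{eq:split}
 0<\frac{m^2}{(8+m)^2}\,s_a\le\frac{x\,r_a'(x)}{r_a(x)}\le s_a\le1
\end{equation}
for some numbers $s_a$. The standard choice has $s_a=1$. The roots $K^{n/k}$ of Clark and Kennedy~\cite{clark} have $s_a=n/k$. Hasenbusch's ratios~\cite{hasenbusch}, in the form $(x+\mu_a)/(x+\mu_{a+1})$ with $0=\mu_1<\mu_2<\cdots$ and a final factor $x+\mu_k$, are also included.

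\subsection{The Update}

We introduce momenta $\pi$ and the Hamiltonian $H=\frac12|\pi|^2+S$. An iteration has two steps.
\begin{enumerate}
\item \emph{Refreshment} $\Rf$. The field $\chi$ is drawn from its conditional distribution, and $\pi$ is replaced by $\pi\cos\vt+\pi'\sin\vt$, where $\pi'$ is Gaussian noise and $0<\vt\le\pi/2$. HMC is the case $\vt=\pi/2$.
\item \emph{Trajectory} $\Tj$. Hamilton's equations for $(\phi,\pi)$ are integrated at fixed $\chi$. A Metropolis test follows, and $\pi$ is reversed on rejection.
\end{enumerate}
By a \emph{GHMC update} we shall mean any pair of Markov operators which preserve the equilibrium distribution and have the following properties. The operator $\Rf$ is self-adjoint, satisfies $0\le\Rf\le1$, and leaves $\phi$ unchanged. The operator $\Tj$ leaves $\chi$ unchanged. This allows any reversible volume-preserving integrator, any distribution of trajectory lengths, any quadratic kinetic term (Fourier acceleration), and the partial refreshment of $\chi$ used in~\cite{smd}. It even allows an exact heatbath for $\phi$ at fixed $\chi$.

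By \emph{ideal GHMC} we mean steps (i) and (ii) with exact integration, so that $P_{\rm acc}=1$, and with exponentially distributed trajectory lengths of mean $\tb$. Then $\Tj=(1-\tb\hat H)^{-1}$, where $\hat H$ is the skew-adjoint generator of the Hamiltonian flow.

\section{Autocorrelation Functions}\label{sec:auto}

Let $\Omega(\phi)$ be a non-constant square integrable observable with its mean subtracted. Its autocorrelation function is $C_\Omega(l)=(\Omega,(\Rf\Tj)^l\Omega)/\|\Omega\|^2$. We define
\[
 A^\lambda_\Omega=\sum_{l\ge1}\lambda^lC_\Omega(l),\qquad A_\Omega=\lim_{\lambda\uparrow1}A^\lambda_\Omega ,
\]
so that $1+2A_\Omega$ trajectories are needed per independent measurement. Should the limit not exist, our lower bounds hold for the $\liminf$ and our upper bounds for the $\limsup$.

For $0<\lambda<1$ put
\[
 u=(1-\lambda\Rf\Tj)^{-1}\Omega,\qquad v=\Tj u,\qquad E=(v,(1-\lambda\Rf)v).
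\]
Then $u=\Omega+\lambda\Rf v$ and $(u,\Omega)=(1+A_\Omega^\lambda)\|\Omega\|^2$.

\subsection{Arbitrary Acceptance Rate}

The first estimate adapts to a non-reversible chain the argument of Li and Sokal for the Swendsen--Wang algorithm~\cite{lisokal}. In statistics it corresponds to the missing information bound for data augmentation~\cite{lwk}.

\begin{lemma}\label{lem:frozen}
For every GHMC update and every non-constant square integrable function $G(\chi)$,
\[
 1+2A_\Omega\ge\frac{(\Omega,G)^2}{\|\Omega\|^2\,\|G-\av G_\phi\|^2}.
\]
In particular $1+A_\Omega\ge\frac12$.
\end{lemma}

\begin{proof}
Since $\Tj$ is a contraction and $0\le\Rf\le1$,
\[
 (1+2A^\lambda_\Omega)\|\Omega\|^2=\|u\|^2-\|u-\Omega\|^2\ge\|v\|^2-\lambda^2\|\Rf v\|^2\ge E .
\]
Since $\Tj$ does not change $\chi$ we have $(u,G)=(v,G)$, and so $(\Omega,G)=((1-\lambda\Rf)v,G)$. The Cauchy--Schwarz inequality gives $(\Omega,G)^2\le E\,(G,(1-\lambda\Rf)G)$. As $\lambda\uparrow1$ the last factor tends to $(G,(1-\Rf)G)$. This is at most $\|G-\av G_\phi\|^2$, because $\Rf$ fixes $\av G_\phi$.
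\end{proof}

The problem is therefore to read a slow mode off the pseudofermion field with a small error. For linear operators this can be done at any coupling and any fermion mass for which $\det K$ is nonzero almost everywhere.

\begin{example}[Yukawa theory]
Take $U=1$, any $S_B$, and $D=\sigma-W$ with $\sigma_x=4+m+y\phi_x$. The spin trace of $K_{x,x+\hat1}$ is $-2(\sigma_x+\sigma_{x+\hat1})$. Hence $G=\frac12\sum_a\chi_a^\dagger(T_1+T_1^\dagger)\chi_a$ has $\av G_\phi=-4n\sum_x\sigma_x$. Its conditional variance is at most $n\tr K^2\le32n\sum_x(\sigma_x^4+256)$, by the triangle inequality for the Schatten 4-norm of $D$. For the connected magnetisation $M=\sum_x(\phi_x-\av{\phi_x})$ we obtain
\[
 1+2A_M\ge\frac{n\,y^2\,\|M\|^2}{2\sum_x(256+\av{\sigma_x^4})}.
\]
At a critical point where $\av{\phi_x^4}$ stays bounded, the number of trajectories thus grows at least as fast as the susceptibility.
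\end{example}

\begin{example}[Gauge-fixed QCD]
Take any gauge group, any $S_B$ and $m>-4$. Let $\Omega$ be the connected part of $\Re\sum_\ell\tr J_\ell U_\ell$ for given colour matrices $J_\ell$. Let $B$ have the blocks $B_{yx}=B_{xy}^\dagger=\frac12J_\ell$ for $\ell=(x,y)$, and put $G=\sum_a\chi_a^\dagger B\chi_a$. By~\eqref{eq:block}, $\av G_\phi=\text{const}-4n(4+m)\Omega$. The conditional variance is at most $2n(8+m)^4|J|^2$, so
\[
 1+2A_\Omega\ge\frac{8n(4+m)^2}{(8+m)^4}\,\frac{\|\Omega\|^2}{|J|^2}.
\]
When $S_B$ contains a gauge fixing term and $J$ is a plane wave, the last ratio is the gluon propagator in lattice units. The bound applies in particular to gauge-fixed Fourier acceleration~\cite{huo}, once pseudofermions are added to it.
\end{example}

\subsection{Exponentially Distributed Trajectory Lengths with $P_{\rm acc}=1$}

Let $\phi$ range over a complete Riemannian manifold, and let $S$ be smooth and bounded below. Suppose that the Langevin generator $\Lg=\Delta-\nabla\Seff\cdot\nabla$ has a spectral gap. The integrated autocorrelation time of the Langevin equation is
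\[
 t_\Omega=\frac{(\Omega,(-\Lg)^{-1}\Omega)}{\|\Omega\|^2}=\sup_f\frac{(\Omega,f)^2}{\|\Omega\|^2\,\|\nabla f\|^2}.
\]
The force noise $\zeta=\nabla_\phi S-\nabla\Seff$ satisfies $\av\zeta_\phi=0$.

\begin{lemma}\label{lem:ideal}
Suppose that $\mathrm{Ric}+\nabla^2\Seff\ge-\varkappa$ with $\varkappa\ge0$, and that $\av{(\zeta\cdot y)^2}_\phi\le I|y|^2$ for all tangent vectors $y$. Then ideal GHMC satisfies
\[
 \frac{1-\cos\vt}{\tb^2}\,t_\Omega\le A_\Omega\le\Bigl(\frac{1-\cos\vt}{\tb^2}+I+\frac{2\varkappa}{\sin^2\vt}\Bigr)t_\Omega+\frac2{\sin^2\vt}.
\]
If the exact force $-\nabla\Seff$ is used instead of pseudofermions, this holds with $I=0$.
\end{lemma}

The lower bound is of the type known for lifts~\cite{eberle}. The upper bound uses the standard test function of hypocoercivity~\cite{dms}. That a noisy force calls for friction is familiar from stochastic gradient methods~\cite{cfg}.

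\begin{proof}
Since $u=v-\tb\hat Hv$,
\begin{equation}\label{eq:res}
 (1-\lambda\Rf)v-\tb\hat Hv=\Omega .
\end{equation}
Pairing with $v$ gives $E=(v,\Omega)$, and hence $A^\lambda_\Omega\|\Omega\|^2=\lambda E$. For any $\psi$ we have $(v,\psi)^2\le E\,(\psi,(1-\lambda\Rf)^{-1}\psi)$.

Pair~\eqref{eq:res} with a smooth compactly supported $f(\phi)$. This gives $(\Omega,f)=(v,\psi)$ with $\psi=(1-\lambda)f+\tb\,\pi\cdot\nabla f$. The two terms are eigenfunctions of $\Rf$ with eigenvalues $1$ and $\cos\vt$, so
\[
 (\Omega,f)^2\le E\Bigl[(1-\lambda)\|f\|^2+\frac{\tb^2\|\nabla f\|^2}{1-\lambda\cos\vt}\Bigr].
\]
Letting $\lambda\uparrow1$ and optimising over $f$ proves the lower bound.

For the upper bound suppose first that $\Omega=-\Lg w$ with $w$ smooth and compactly supported. Put
\[
 \psi_1=\pi\cdot\nabla w,\qquad\psi_2=\nabla^2w(\pi,\pi)-\Delta w,\qquad\psi_3=\zeta\cdot\nabla w .
\]
These are orthogonal eigenfunctions of $\Rf$ with eigenvalues $\cos\vt$, $\cos^2\vt$ and $0$, and $\hat H\psi_1=\psi_2-\psi_3-\Omega$. Pairing~\eqref{eq:res} with $\psi_1$ gives
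\[
 E=(v,\Omega)=\Bigl(v,\ \frac{1-\lambda\cos\vt}{\tb}\,\psi_1+\psi_2-\psi_3\Bigr),
\]
and therefore
\[
 E\le\frac{1-\lambda\cos\vt}{\tb^2}\|\psi_1\|^2+\frac{\|\psi_2\|^2}{1-\lambda\cos^2\vt}+\|\psi_3\|^2 .
\]
Now $\|\psi_1\|^2=\|\nabla w\|^2=t_\Omega\|\Omega\|^2$ and $\|\psi_3\|^2\le I\|\nabla w\|^2$. Bochner's formula~\cite{bgl} gives $\|\psi_2\|^2=2\|\nabla^2w\|^2\le2\|\Omega\|^2+2\varkappa\|\nabla w\|^2$. The resulting bound on $A_\Omega^\lambda\|\Omega\|^2$ is continuous in $\Omega$ at fixed $\lambda$. The observables $-\Lg w$ are dense among those of mean zero, because $\Lg$ is essentially self-adjoint~\cite{bgl}. So the bound holds for all $\Omega$, and we let $\lambda\uparrow1$.
\end{proof}

\begin{example}
For a free mode of frequency $\omega$ we have $t_\phi=1/\omega^2$ and $t_{\phi^2}=1/2\omega^2$. The exact results of~\cite{kp} can be written
\[
 A_\phi=\frac{1-\cos\vt}{\omega^2\tb^2},\qquad A_{\phi^2}=\frac{1-\cos\vt}{2\omega^2\tb^2}+\frac1{\sin^2\vt}.
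\]
The first attains the lower bound, and the second shows that the last term of the upper bound is needed.
\end{example}

\section{Quantum Electrodynamics}\label{sec:qed}

\subsection{The Model}

Let $d$ be the lattice exterior derivative and $d^*$ its adjoint. The photon field $\phi$ is a real 1-form, and
\[
 F=d\phi,\qquad S_B=\tfrac12|F|^2,\qquad U_\ell=\exp(ie\phi_\ell).
\]
As is customary we omit the four constant modes, so that $\sum_x\phi_\mu(x)=0$. The forms of zero mean are the orthogonal sum of the exact forms and the space $\mathcal T$ of transverse forms of zero mean. There are two ways to run the algorithm.

In \emph{Landau gauge} $\phi$ and $\pi$ lie in $\mathcal T$. \emph{Without gauge fixing} they range over all forms of zero mean, and $\phi$ is taken modulo $(2\pi/e)\,d\Z^V$, which affects neither $F$ nor $U$. The configuration space is then the product of $\mathcal T$ and a flat torus. Observables are always gauge invariant.

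The smallest eigenvalue of $d^*d$ on $\mathcal T$ is $\xi^{-2}=4\sin^2(\pi/L)$. An eigenvector is $j_\mu(x)=\delta_{\mu1}\cos(2\pi x_2/L)$, for which $|j|^2=V/2$ and $|dj|_\infty\le1/\xi$. For a form $v$ of zero mean let $Y_v=\partial_v\Seff$, and write $Y=Y_j$. This is the lowest Fourier mode of Maxwell's equation. At $e=0$ it is proportional to the slowest photon mode $j\cdot\phi$. Finally put
\[
 g^2=e^2\sum_as_a^2 ,
\]
which equals $ne^2$ for standard pseudofermions.

\begin{theorem}\label{thm:qed}
Fix $m>0$ and $n\ge1$. Consider either Landau gauge with any splitting, or no gauge fixing with standard pseudofermions and $n\ge n_0(m)$. There are $e_0,c,C>0$, depending only on $m$ and $n$, such that the following hold for $0<e\le e_0$ and all $L\ge3$.
\begin{enumerate}
\item Every GHMC update has $1+A_Y\ge c\,g^2\xi^2$.
\item For ideal GHMC with any $\vt$ and $\tb$, the quantity $N=\sup_\Omega(1+A_\Omega)$ satisfies
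\[
 c\Bigl[1+\frac{\vt^2\xi^2}{\tb^2}+g^2\xi^2\Bigr]\le1+A_Y\le N\le C\Bigl[\frac1{\vt^2}+\frac{\vt^2\xi^2}{\tb^2}+g^2\xi^2\Bigr].
\]
\item If the exact force $-\nabla\Seff$ is used instead of pseudofermions, (ii) holds with $g=0$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We make no attempt to optimise $n_0$.

\subsection{Equilibrium Estimates}

Appendix~\ref{app:det} shows that for $e\le e_0(m,n)$, for all $\phi$, and for all $v$ of zero mean,
\begin{equation}\label{eq:convex}
 \tfrac12|dv|^2\le\partial_v^2\Seff\le2|dv|^2 .
\end{equation}
The Brascamp--Lieb inequality~\cite{bl} states that if the Hessian of an action is at least a constant matrix $Q>0$, then the variance of $f$ is at most $\av{\nabla f\cdot Q^{-1}\nabla f}$. We apply it on $\mathcal T$ with $Q=\frac12d^*d$. It gives
\begin{equation}\label{eq:static}
 t_\Omega\le2\xi^2,\qquad\av{\exp(w\cdot F)}\le\exp|w|^2,\qquad\av{|\phi|^2}\le CV ,
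\end{equation}
where $w$ is any 2-form and the last bound refers to Landau gauge. For the second bound, note that $\av F=0$ by translation invariance, and that the second derivative of $\ln\av{\exp(t\,w\cdot F)}$ is a variance under a linearly tilted action, hence at most $2|w|^2$. For the third, $\av\phi=0$ and the trace of $(d^*d)^{-1}$ on $\mathcal T$ is $O(V)$ in four dimensions.

Let $v$ be tangent to the configuration space. Shifting the integration variable gives
\begin{equation}\label{eq:score}
 (Y_v,f)=\frac{d}{dt}\av{f(\phi+tv)}\Big|_{t=0},\qquad\|Y_v\|^2=\av{\partial_v^2\Seff}\le2|dv|^2 .
\end{equation}
No smoothness of $f\in L^2$ is needed. Indeed the shift multiplies the density by $\exp(tY_v+O(t^2))$, uniformly in $\phi$, and $Y_v$ has all exponential moments. In particular
\begin{equation}\label{eq:Y}
 \av Y=0,\qquad\|Y\|^2\le V/\xi^2,\qquad(Y,j\cdot\phi)=V/2,\qquad t_Y\ge\xi^2/2 .
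\end{equation}

Rescaling $\chi_a$, we may assume that $r_a(m^2)=1$. Then~\eqref{eq:split} gives $1\le r_a\le C$ and $cs_a\le r_a'\le Cs_a$. In an eigenbasis of $K$, the entries of $\partial_vK_a$ are those of $\partial_vK$ multiplied by divided differences of $r_a$~\cite{bhatia}, and these lie in $[cs_a,Cs_a]$. Since $|\partial_vK|\le Ce|v|$,
\begin{equation}\label{eq:noise}
 \av{(\zeta\cdot v)^2}_\phi=\sum_a\tr(K_a^{-1}\partial_vK_a)^2\le Cg^2|v|^2 .
\end{equation}
Lemma~\ref{lem:ideal} thus applies with $\varkappa=0$ and $I=Cg^2$. Together with~\eqref{eq:static} and~\eqref{eq:Y} it proves (iii), and it reduces (ii) to (i). It remains to prove (i).

\subsection{Landau Gauge}

Write $\partial_jK=e(B+B'(\phi))$, where $eB$ is the value at $\phi=0$. By~\eqref{eq:block} we have $cV\le|B|^2\le CV$. Each entry of $K$ is a sum of boundedly many products of at most two links, so $|B'|\le Ce|\phi|$, and $\av{|B'|}\le Ce\sqrt V$ by~\eqref{eq:static}. Take
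\[
 G=\sum_as_a\,\chi_a^\dagger B\chi_a .
\]
Its conditional variance is at most $CV\sum_as_a^2$. By~\eqref{eq:score} and the bounds on the divided differences,
\[
 (Y,G)=\sum_as_a\av{\tr B\,\partial_jK_a}\ge e\sum_as_a^2\bigl(c|B|^2-C|B|\av{|B'|}\bigr)\ge c\,eV\sum_as_a^2
\]
for small $e$. Lemma~\ref{lem:frozen} and~\eqref{eq:Y} now give $1+2A_Y\ge cg^2\xi^2$.

\subsection{No Gauge Fixing}

The links are now scrambled by a uniformly distributed gauge transformation, and the estimator above is useless. Measuring the plaquettes is not enough either, since white noise on $F$ is as large as the signal at every momentum. We exploit the fact that the noise lives on the links, so that its contribution to $F$ is a curl except at rare vortices. We remove these by a local rule like that used to decode the four dimensional toric code~\cite{dklp}. The problem is also related to the recovery of a gauge transformation from noisy links~\cite{sync}.

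The support of a form is the set of base sites at which some component is nonzero. Distances are measured in the maximum norm. A set is $r$-connected if it is connected by steps of length at most $r$.

\subsubsection{Vortices}

For $\ell=(x,y)$ let
\[
 z_\ell=-\frac1{4n(4+m)}\sum_a\chi_{a,y}^\dagger\chi_{a,x},\qquad\epsilon_\ell=\arg(z_\ell\bar U_\ell)\in(-\pi,\pi].
\]
By~\eqref{eq:block}, $z_\ell$ has conditional mean $U_\ell$ and conditional variance at most $C(m)/n$. Let $\Theta$ be the 2-form $d(\arg z)$ with its components reduced to $(-\pi,\pi]$. It is a function of $\chi$ alone, and
\begin{equation}\label{eq:Theta}
 \Theta=eF+d\epsilon+2\pi q
\end{equation}
for an integer 2-form $q$. On a plaquette $P$, the value $q_P$ is determined by $F_P$ and the four surrounding $\epsilon_\ell$, and $|q_P|\le3+e|F_P|$.

Call a site \emph{rough} if one of its six plaquettes has $e|F_P|\ge\pi/2$. Call it \emph{noisy} if one of them contains a link with $|\epsilon_\ell|>\pi/8$. Every site in the support of $q$ is rough or noisy.

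Consider $s$ given sites. Choosing a plaquette and a sign at each, and using~\eqref{eq:static}, we see that they are all rough with probability at most $[12\exp(1-\pi/2e)]^s$. Given $\phi$, a site is noisy with probability at most $C(m)/n$, by Chebyshev's inequality. This event depends only on $\eta$ within distance 2 of the site, so at least $s/9^4$ of the $s$ events are independent. If every site of a set $\Gamma$ is rough or noisy, then at least half of them are of the same kind. Summing over the $2^{|\Gamma|}$ subsets, we find
\begin{equation}\label{eq:peierls}
 \Pr(\Gamma\subset\operatorname{supp}q)\le\delta^{|\Gamma|},
\end{equation}
where $\delta$ can be made as small as we please by taking $n\ge n_0(m)$ and then $e\le e_0(m,n)$.

\subsubsection{The Estimator}

Although $q$ is not a function of $\chi$, the monopole current $\rho=dq=d\Theta/2\pi$ is. Let $\rho_i$ be its restrictions to the 1-connected components of its support. Each $\rho_i$ is a closed 3-form, since $d\rho$ at a given site involves only sites within distance 1 of one another. Call $\rho_i$ \emph{short} if its support has at most $L/10$ sites. It then lifts to $\Z^4$, and Appendix~\ref{app:poincare} provides a 2-form $h\rho_i$ with $d\,h\rho_i=\rho_i$.

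Put $w=\xi^2dj$, so that $d^*w=j$ and $|w|_\infty\le\xi$. Our estimator is
\[
 G(\chi)=w\cdot\Bigl(\Theta-2\pi\sum_{i\ \rm short}h\rho_i\Bigr).
\]

To analyse it, call the 3-connected components of $\operatorname{supp}q$ \emph{clusters}, and let $q_\Gamma$ be the restriction of $q$ to a cluster $\Gamma$. The supports of the different $dq_\Gamma$ are at distance at least 2, so each $\rho_i$ is a component of exactly one $dq_\Gamma$. Define
\[
 \alpha_\Gamma=q_\Gamma-\sum h\rho_i ,
\]
where the sum is over the short components of $dq_\Gamma$. The form $\alpha_\Gamma$ depends only on $q_\Gamma$. The support of $dq_\Gamma$ has at most $5|\Gamma|$ sites, so $|\alpha_\Gamma|_1\le C|\Gamma||q_\Gamma|_1$ by Lemma~\ref{lem:poincare}. We claim that
\begin{equation}\label{eq:cluster}
 |w\cdot\alpha_\Gamma|\le C|\Gamma|^2|q_\Gamma|_1 .
\end{equation}
If $|\Gamma|>L/50$ this follows from $|w|_\infty\le\xi\le L$. Otherwise all the components are short, and $\alpha_\Gamma$ is closed and supported in a box with at most $3|\Gamma|$ sites on a side. Then $w\cdot\alpha_\Gamma=w\cdot d\,h\alpha_\Gamma=j\cdot h\alpha_\Gamma$, and~\eqref{eq:cluster} follows from Lemma~\ref{lem:poincare} and $|j|_\infty\le1$. The point is that the large factor $\xi$ has disappeared.

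For each 3-connected set $\Gamma$ let $\Psi_\Gamma$ equal $2\pi\,w\cdot\alpha_\Gamma$ if $\Gamma$ is a cluster, and zero otherwise. When $\Gamma=\{x\}$ add $\sum_\mu j_\mu(x)\epsilon_\mu(x)$ to it. Equation~\eqref{eq:Theta} becomes
\begin{equation}\label{eq:expand}
 G=e\,j\cdot\phi+\sum_\Gamma\Psi_\Gamma .
\end{equation}
By~\eqref{eq:static} the fourth moments of the $q_P$ are bounded. So~\eqref{eq:peierls}, \eqref{eq:cluster} and H\"older's inequality give $\|\Psi_\Gamma\|\le C|\Gamma|^3\delta^{|\Gamma|/4}$ for $|\Gamma|\ge2$, and $\|\Psi_{\{x\}}\|\le C$. The number of 3-connected sets of size $s$ containing a given site is at most $C_0^s$, with $C_0$ an absolute constant. We fix $\delta=(2C_0)^{-4}$ and obtain
\begin{equation}\label{eq:sum}
 \sum_{\Gamma\ni x}|\Gamma|^5\,\|\Psi_\Gamma\|\le C\qquad\text{for all }x .
\end{equation}

\subsubsection{Error and Signal}

Given $\phi$, the variable $\Psi_\Gamma$ depends only on $\eta$ within distance 5 of $\Gamma$. Two of them are therefore conditionally independent if their sets are more than 10 apart. By~\eqref{eq:expand} and~\eqref{eq:sum},
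\begin{equation}\label{eq:error}
 \|G-\av G_\phi\|^2\le\sum_{|x-x'|_\infty\le10}\ \sum_{\Gamma\ni x}\sum_{\Gamma'\ni x'}\|\Psi_\Gamma\|\,\|\Psi_{\Gamma'}\|\le CV .
\end{equation}

We next show that the $\Psi_\Gamma$ hardly correlate with $Y$. The conditional mean $\av{\Psi_\Gamma}_\phi$ is defined by the same formula for every real 1-form $\phi$. It is gauge invariant, because $F$ and the conditional law of $\epsilon$ are. It depends only on the links of a cube $Q\supset\Gamma$ of side $r\le C|\Gamma|$.

Suppose that $r\le L-2$. Let $j^Q$ be the axial gauge transform of $j$ in $Q$, extended by zero, as in Appendix~\ref{app:det}. Then $|j^Q|_\infty\le3r/\xi$. Changing $j^Q$ on four links outside $Q$ produces a form $j'$ of zero mean with $|j'|_1\le Cr^5/\xi$. Shifting $\phi$ by $tj$ or by $tj'$ has the same effect on $\av{\Psi_\Gamma}_\phi$, so~\eqref{eq:score} gives
\[
 |(Y,\Psi_\Gamma)|=|(Y_{j'},\Psi_\Gamma)|\le C|\Gamma|^5\,\|\Psi_\Gamma\|/\xi .
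\]
If $r>L-2$ the same bound follows from $\|Y\|\le L^2/\xi\le C|\Gamma|^2/\xi$. Summing with~\eqref{eq:sum} and using~\eqref{eq:Y},
\[
 (Y,G)\ge\frac{eV}2-\frac{C_1V}\xi .
\]
If $e\xi\ge4C_1$ this is at least $eV/4$. Then Lemma~\ref{lem:frozen}, \eqref{eq:Y} and~\eqref{eq:error} give $1+2A_Y\ge ce^2\xi^2$. If $e\xi<4C_1$, statement (i) follows from $1+A_Y\ge\frac12$. This completes the proof of Theorem~\ref{thm:qed}.\qed

\section{Non-Abelian Gauge Theory}\label{sec:na}

For a non-abelian group there is no explicit slow mode, and the equilibrium distribution near the continuum limit is not under rigorous control. We can do without both by comparing HMC directly with the Langevin equation. The price is that the number of flavours must grow logarithmically.

Let $U_\ell\in SU(N_c)$, with the bi-invariant metric. Let $S_B$ be any smooth action whose Hessian has norm at most $\beta$. For the plaquette action, $\beta$ is a constant multiple of the usual inverse coupling. The Langevin autocorrelation time cut off at time $\Lambda$ is
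\[
 t^\Lambda_\Omega=\frac{(\Omega,(\Lambda^{-1}-\Lg)^{-1}\Omega)}{\|\Omega\|^2}\le t_\Omega .
\]
It is at least $t_\Omega/2$ if the Langevin relaxation time is at most $\Lambda$.

\begin{theorem}\label{thm:na}
For each $m\ge m_0(N_c)$ there are $c,C>0$, depending only on $N_c$ and $m$, with the following property. Suppose that $n\ge C(\beta+\ln L)$, put $\Lambda=\exp(cn)$, and let $\sup|\Omega|\le\Lambda\|\Omega\|$.
\begin{enumerate}
\item Every GHMC update has $1+A_\Omega\ge c\,n\,t^\Lambda_\Omega$.
\item Ideal HMC with any $\tb$ satisfies
\[
 c\bigl[1+(n+\tb^{-2})\,t^\Lambda_\Omega\bigr]\le1+A_\Omega\le C\bigl[1+(n+\tb^{-2})\,t_\Omega\bigr].
\]
\end{enumerate}
\end{theorem}

By taking $n$ to be a larger multiple of $\ln L$, the cutoff $\Lambda$ can be made to exceed any given power of $L$.

\subsection{The Conditional Distribution of the Links}

Put $\kappa=1/(4+m)$ and rescale $\chi$ so that $K=(1-\kappa W)(1-\kappa W^\dagger)$. Let $\hat K=\frac1n\sum_a\chi_a\chi_a^\dagger$. Given $\chi$, the links have the action $S_B(U)+n\tr\hat KK(U)^{-1}$.

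Choose $\hat U(\chi)$ measurably so as to minimise the largest modulus of an entry of $\hat K-K(\hat U)$. Call $\chi$ \emph{good} if this minimum is at most $\kappa^2$. For good $\chi$ we expand
\[
 K(U)^{-1}=\sum_{p,p'\ge0}\kappa^{p+p'}(W^\dagger)^pW^{p'} .
\]
In $\tr K(\hat U)K(U)^{-1}$ the terms of order $\kappa$ vanish. Closed paths of two steps retrace themselves, so at order $\kappa^2$ only the cross term between $\hat U$ and $U$ depends on $U$. Thus
\[
 \tr\hat KK(U)^{-1}=\text{const}-8\kappa^2\sum_\ell\Re\tr\hat U_\ell^\dagger U_\ell+\sum_\gamma\Re\tr C_\gamma U_\gamma .
\]
The last sum is over lattice paths $\gamma$ of length $p\ge1$, and $U_\gamma$ is the product of links along $\gamma$. It collects the terms of higher order and all those containing $\hat K-K(\hat U)$. Hence $|C_\gamma|\le C(N_c)(p+1)\kappa^{\max(p,3)}$.

Along the geodesic $U_\ell\exp(tv_\ell)$, the second derivative of the term $\gamma$ is at most $C(N_c)|C_\gamma|\,p\sum_{\ell\in\gamma}|v_\ell|^2$, where links are counted with multiplicity. A given link occurs at most $p\,8^p$ times in the paths of length $p$. For small $\kappa$ the Hessian of the last sum therefore has norm at most $C(N_c)\kappa^3$.

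The function $-\Re\tr\hat U_\ell^\dagger U_\ell$ is uniformly convex on a geodesically convex ball about $\hat U_\ell$, whose radius depends only on $N_c$. Let $\mathcal B(\chi)$ be the product of these balls. If $\kappa$ is small enough and $n\ge C\beta$, the conditional action has Hessian at least $cn$ on $\mathcal B(\chi)$.

We now use the following standard result~\cite[Chapter 30]{villani}. On a geodesically convex subset of a manifold with $\mathrm{Ric}\ge0$, an action with Hessian at least $b>0$ satisfies the Poincar\'e inequality with constant $1/b$.

\subsection{Comparison with the Langevin Equation}

Each entry of $\hat K$ is an average of $n$ independent products of two Gaussians, and its conditional mean is the corresponding entry of $K(U)$. By Bernstein's inequality, all the entries of $\hat K-K(U)$ are at most $\kappa^2$ in modulus, except on an event of probability at most $CV^2\exp(-c_1n)$. Outside that event $\chi$ is good. Moreover, by~\eqref{eq:block}, the entries of $U_\ell-\hat U_\ell$ are then at most $2\kappa$, so that $U\in\mathcal B(\chi)$ for small $\kappa$.

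Normalise $\|\Omega\|=1$, and put $f=(\Lambda^{-1}-\Lg)^{-1}\Omega$ and $t=t^\Lambda_\Omega$. Then
\[
 (\Omega,f)=t\ge\|\nabla f\|^2,\qquad\sup|f|\le\Lambda^2 ,
\]
the latter by the maximum principle. For good $\chi$ let $G(\chi)$ be the mean of $f$ conditional on $\chi$ and on $U\in\mathcal B(\chi)$. For other $\chi$ let $G=0$. The Poincar\'e inequality gives
\[
 \|f-G\|^2\le\frac Cn\|\nabla f\|^2+C\Lambda^4V^2\exp(-c_1n)\le\frac{Ct}n+\frac1{n^2},
\]
provided that $\Lambda\le\exp(c_1n/8)$ and $n\ge C\ln L$.

If $nt$ exceeds a large enough constant, then $\|f-G\|^2\le Ct/n\le t^2/4$. Hence $(\Omega,G)\ge t/2$. Since $f$ is a function of the links, $\|G-\av G_\phi\|\le\|G-f\|$, and Lemma~\ref{lem:frozen} gives $1+2A_\Omega\ge cnt$. If $nt$ is smaller, (i) follows from $1+A_\Omega\ge\frac12$.

For (ii), note that along a geodesic $|\partial_vK|\le C|v|$, and that the trace norm of $\partial_v^2K$ is at most $C|v|^2$. So the Hessian of $\tr\ln K$ is bounded, and the force noise is bounded as in~\eqref{eq:noise}. Lemma~\ref{lem:ideal} applies with $I$ and $\varkappa$ at most $Cn$, and together with (i) it gives (ii).\qed

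\section{Comparison of Costs}\label{sec:cost}

As in~\cite{kp}, we measure the cost at unit acceptance rate by the MD time $N\tb$ per independent configuration, and define $z$ by $N\tb\propto\xi^z$. The computer time has a further factor $V/\delta\tau$, where $\delta\tau$ is the step size.

\subsection{HMC}

For QED with $\vt=\pi/2$ the two bounds of Theorem~\ref{thm:qed} match, which proves~\eqref{eq:headline}. For $g\xi\ge1$ we have
\[
 N\tb\asymp\xi^2\bigl(g^2\tb+1/\tb\bigr).
\]
The optimal trajectory length is of order $1/g$ and does not grow with $\xi$. The optimal cost is of order $g\xi^2$, so $z=2$. The choice $\tb=\xi$ costs $g^2\xi^3$. With the exact determinant the same choice costs only $\xi$, so the slowing down is due entirely to the pseudofermions.

In the setting of Theorem~\ref{thm:na} we have $n\tb+1/\tb\ge2\sqrt n$. So $(1+A_\Omega)\tb\ge c\sqrt n\,t^\Lambda_\Omega$ for every trajectory length, while $\tb=1/\sqrt n$ gives at most $C(1+\sqrt n\,t_\Omega)$. Along an asymptotically free scaling trajectory $\beta$ is of order $\ln L$, and we may take $n$ to be of that order too. Provided the Langevin relaxation time is at most a power of $L$, HMC then has exactly the dynamical critical exponent of the Langevin equation. That exponent is 2 in perturbation theory~\cite{zz,ls}.

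\subsection{Partial Momentum Refreshment}

The bounds of Theorem~\ref{thm:qed} also match whenever $\vt\ge1/g\xi$. For $g\xi\ge1$ they give the following orders of magnitude.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & $\vt$ & $\tb$ & Trajectories & MD time\\
\hline
HMC, exact determinant & $\pi/2$ & $\xi$ & $1$ & $\xi$\\
HMC, free field tuning & $\pi/2$ & $\xi$ & $g^2\xi^2$ & $g^2\xi^3$\\
HMC, optimal tuning & $\pi/2$ & $1/g$ & $g^2\xi^2$ & $g\xi^2$\\
GHMC & $1/g\xi$ & $1/g^2\xi$ & $g^2\xi^2$ & $\xi$\\
\hline
\end{tabular}
\end{center}
Partial refreshment gains the unbounded factor $g\xi$ in MD time, because it lets the pseudofermions be renewed often without discarding the momenta. The last row needs very short trajectories, for which the step size and the reversals after rejections matter. We have not proved an upper bound which includes those effects. The lower bound $g^2\xi^2$ on the number of trajectories does include them.

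\subsection{Multiple Pseudofermions}

A splitting can reduce $g$. However, \eqref{eq:split} implies $\sum_as_a\ge n$, and so $kg^2\ge n^2e^2$. In Landau gauge every splitting therefore has
\[
 k\,(1+A_Y)\ge c\,e^2\xi^2 .
\]
The total number of pseudofermion fields drawn per independent configuration grows at least as $\xi^2$, however the determinant is divided.

\section{Conclusions}\label{sec:conc}

The free field analysis of HMC does not extend to theories with pseudofermions, even when the effective action is uniformly convex and as close to Gaussian as we please. It describes weakly coupled QED up to correlation lengths of order $1/g$. Beyond that scale HMC has $z=2$, longer trajectories only add to the cost, and Fourier acceleration cannot remove the slowing down. The bounds apply to any update which holds the pseudofermions fixed, so a cure has to change the way in which they are treated.

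Without gauge fixing our proofs need enough flavours for the gauge field to be reconstructed from the pseudofermions. By analogy with~\cite{sync} we expect this reconstruction to have a genuine threshold, though we have not proved it. If HMC is also Langevin-like below the threshold and in purely bosonic theories, the proof will require a different mechanism.

\appendix

\section{The Fermion Determinant}\label{app:det}

Let $Q$ be a cube of side $r\le L-2$ and $v$ a 1-form. Join one corner of $Q$ to each of its sites by moving successively in the directions $1,2,3,4$. Subtract from $v$ the exact form which makes it vanish on this tree, and set the result to zero outside $Q$. We call this form $v^Q$. A link and the tree paths to its ends bound a ladder of at most $3r$ distinct plaquettes of $Q$, so
\begin{equation}\label{eq:axial}
 |v^Q|_\infty\le3r\,|dv|_\infty,\qquad|v^Q|_\infty^2\le3r\sum_{P\subset Q}(dv)_P^2 .
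\end{equation}

\begin{lemma}
For $m>0$ and every $v$ of zero mean, $|\partial_v^2\tr\ln K|\le C(m)\,e^2|dv|^2$.
\end{lemma}

\begin{proof}
By gauge invariance we may take $v\in\mathcal T$. The matrix $Z=1-K/(8+m)^2$ has its spectrum in $[0,b]$ with $b=1-m^2/(8+m)^2<1$, and
\[
 \tr\ln K=\text{const}-\sum_{p\ge1}\frac1p\sum_xf_{p,x},
\]
where $f_{p,x}$ is the spin trace of $(Z^p)_{xx}$. The operator norms of $\partial_vZ$ and $\partial_v^2Z$ are at most $Ce|v|_\infty$ and $Ce^2|v|_\infty^2$. Hence for any 1-form $v$
\[
 |\partial_v^2f_{p,x}|\le Cp^2b^pe^2|v|_\infty^2 .
\]
The function $f_{p,x}$ is gauge invariant and depends only on the links in the cube $Q$ of side $2p$ centred at $x$. If $2p\le L-2$ we may replace $v$ by $v^Q$, and~\eqref{eq:axial} bounds the sum of $|v^Q|_\infty^2$ over $x$ by $Cp^5|dv|^2$. Otherwise we use $V|v|_\infty^2\le V\xi^2|dv|^2\le Cp^6|dv|^2$. The series $\sum_pp^7b^p$ converges.
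\end{proof}

Equation~\eqref{eq:convex} follows as soon as $nC(m)e^2\le\frac12$.

\section{A Poincar\'e Lemma}\label{app:poincare}

We need a quantitative form of the Poincar\'e lemma with compact supports.

\begin{lemma}\label{lem:poincare}
Let $\alpha$ be a closed form of degree $1$, $2$ or $3$ on $\Z^4$. Suppose that the smallest box containing its support has at most $r$ sites on each side. There is a form $h\alpha$ supported in the same box, constructed in a translation covariant way, such that
\[
 d\,h\alpha=\alpha,\qquad|h\alpha|_1\le4r|\alpha|_1 .
\]
\end{lemma}

\begin{proof}
Consider first finitely supported forms on $\Z$, and fix an interval $[a,b]$ of at most $r$ sites. Let $\Pi$ and $h$ vanish on 0-forms. For a 1-form $f$ put
\[
 \Pi f=\Bigl(\sum_yf(y)\Bigr)\delta_b,\qquad(hf)(x)=\sum_{y<x}(f-\Pi f)(y).
\]
Then $dh+hd=1-\Pi$ and $d\Pi=\Pi d=0$. Both operators preserve the forms supported in $[a,b]$, and on these their $\ell^1$ norms are at most $1$ and $r$ respectively.

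Forms on $\Z^4$ are the graded tensor product of four such complexes. Using the sides of the box as the intervals, put $h=\sum_\mu\Pi_1\cdots\Pi_{\mu-1}h_\mu$. Then
\[
 dh+hd=1-\Pi_1\Pi_2\Pi_3\Pi_4 ,
\]
and the last product vanishes on forms of degree less than four.
\end{proof}

\end{document}
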